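\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amsthm, amssymb, dsfont}

\newtheorem{theorem}{Theorem}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rea}{Re}

\begin{document}
\title{Sequential MAP Decoding and the Source-Channel\\ Exponent of Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that Csisz\'ar's joint source-channel coding error exponent is achievable for discrete memoryless sources over classical-quantum channels with finitely many inputs and finite-dimensional outputs. It is the reliability function whenever its minimizing rate exceeds the critical rate. The maximum mutual information decoder of the classical proof is replaced by a sequential maximum a posteriori decoder, which tests the eigenvectors of the weighted output states in decreasing order of eigenvalue. For every code and every prior, the error probabilities of this decoder and of the optimal measurement both lie between an explicit log-determinant integral and $5.55$ times that integral. This gives a quantum random coding union bound that is tight within absolute constants for independent codewords. It also shows that Gallager's exponent is achievable over classical-quantum multiple-access channels with any fixed number of senders.
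\end{abstract}

\section{Introduction}

Let $p_e^\star(k,n)$ be the least error probability with which $k$ symbols of a source $P_V$ can be sent in $n$ uses of a channel $W$. The source-channel reliability function is
\begin{align}
    E_{\mathrm{J}} \triangleq \lim_{n\to\infty} -\frac1n \log p_e^\star(k,n), \qquad \frac kn \to t\in(0,\infty),
\end{align}
provided that the limit exists.

For classical memoryless sources and channels, Csisz\'ar \cite{csiszar} proved the achievability of
\begin{align}
    E_{\mathrm{Cs}} \triangleq \min_{P} \big\{ tD(P\|P_V) + E_{\mathrm r}(tH(P)) \big\}, \label{eq-cs}
\end{align}
where $E_{\mathrm r}$ is the random coding exponent, and its optimality when the minimizing rate $tH(P)$ is above the critical rate. His proof uses a generalized maximum mutual information (MMI) decoder. Tauste Campo \emph{et al.} \cite{tauste} recovered \eqref{eq-cs} with maximum a posteriori (MAP) decoding, and Moeini and Guill\'en i F\`abregas \cite{moeini} analyzed the MMI decoder in the dual domain. The latter derivation isolates the role of the decoder. Under the MMI metric, the competing messages of all source types contribute only a sub-exponential factor, so that each class of messages can have its own input distribution and its own Gallager parameter $\rho$. A single distribution and a single $\rho$ give Gallager's source-channel exponent, which can be strictly smaller than \eqref{eq-cs} \cite{zhong}.

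For classical-quantum (CQ) channels with equiprobable messages, the random coding exponent conjectured by Burnashev and Holevo \cite{bh} was shown to be achievable by Renes \cite{renes} and by Li and Yang \cite{liyang}. Cheng and Liu \cite{chengliu} proved the corresponding one-shot bound. The exponent meets Dalai's sphere-packing bound \cite{dalai} at high rates. These results use one value of $\rho$ for the whole code, and neither classical route to \eqref{eq-cs} carries over. The MAP analysis compares likelihoods, which non-commuting states do not provide. The MMI route is closed, since Watanabe \emph{et al.} \cite{watanabe} showed that no channel-independent scheme attains the random coding exponent on all CQ channels. Second-order source-channel asymptotics are studied in \cite{second}, but we know of no earlier proof of \eqref{eq-cs} for CQ channels.

In this work, we analyze a quantum counterpart of the MAP rule. For every finite family of weighted states in finite dimension, it is optimal within the factor $8\log2$, and its error probability is described within the same factor by a log-determinant integral (Theorem~\ref{th-map}). Averaging over independent codewords gives a two-sided random coding union (RCU) bound (Theorem~\ref{th-rcu}), in which classes of messages separate by convexity. We obtain the CQ form of the class-based bound of \cite{tauste,moeini} (Theorem~\ref{th-class}), and then \eqref{eq-cs}, with a matching converse above the critical rate (Theorem~\ref{th-jscc}). Finally, the same decoder separates the error events of a multiple-access channel (Theorem~\ref{th-mac}). The decoder depends on the channel, and no claim is made about its complexity.

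Several ingredients have precedents. Ordering the eigenvectors of all hypotheses by eigenvalue goes back to Nussbaum and Szko{\l}a \cite{ns} and Li \cite{li}, who orthogonalize them and obtain bounds in terms of pairs of hypotheses; a dimension-free pairwise bound is given in \cite{chengliu2}. Decoding by successive projections is due to Giovannetti \emph{et al.} \cite{glm}, and is usually analyzed with a union bound such as Gao's \cite{gao}. Other constant-factor estimates of the optimal error probability are known \cite{bk,tyson}. The estimate given here differs in that it depends on the states only through the sum of their spectral projectors above a common threshold. This is what allows it to be averaged over a codebook without loss.

\section{Notations}

Logarithms are natural unless a base is shown, and $\kappa\triangleq 8\log 2<5.55$. Alphabets are finite, and sequences are written in boldface. We write $\mcl P_k(\mcl V)$ for the set of types of length $k$ on $\mcl V$, and $\mcl T^k(P)$ for a type class. Recall from \cite[Chapter~2]{ck} that $|\mcl P_k(\mcl V)|\le (k+1)^{|\mcl V|}$, and that both $|\mcl T^k(P)|\,e^{-kH(P)}$ and $P_V^k(\mcl T^k(P))\,e^{kD(P\|P_V)}$ lie in $[(k+1)^{-|\mcl V|},1]$, the latter when the divergence is finite.

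Hilbert spaces are finite-dimensional, $I$ is the identity, and $A\le B$ means that $B-A$ is positive semidefinite. For $A\geq0$ and $w>0$, let $\{A>w\}$ be the projector onto the eigenvectors of $A$ with eigenvalue larger than $w$. Then
\begin{align}
    A^{\alpha}=\int_0^\infty \alpha w^{\alpha-1}\{A>w\}\,dw, \qquad \alpha>0. \label{eq-layer}
\end{align}
We use the following standard facts \cite{bhatia,carlen}. The functions $\log(1+s)$, $s^\rho$ with $\rho\in(0,1]$, and
\begin{align}
    h(s)\triangleq \frac{s}{1+s}
\end{align}
are operator monotone and operator concave on $[0,\infty)$. If a continuous scalar function $f$ is convex, concave or nondecreasing, then so is $A\mapsto \Tr f(A)$.

A CQ channel assigns a density operator $W_x$ to each $x\in\mcl X$, and $W_{\bs x}=W_{x_1}\otimes\cdots\otimes W_{x_n}$. Its Gallager function is
\begin{align}
    E_0(Q,\rho)\triangleq-\log\Tr\Big(\sum_x Q(x)W_x^{\frac1{1+\rho}}\Big)^{1+\rho}.
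\end{align}
The exponents $E_{\mathrm r}(R)$ and $E_{\mathrm{sp}}(R)$ are the suprema of $E_0(Q,\rho)-\rho R$ over $Q$ and over $\rho\in[0,1]$ and $\rho\geq0$, respectively.

\section{Sequential MAP Decoding}

Let $A_1,\ldots,A_M$ be positive semidefinite operators. In a coding problem, $A_m$ is the probability of message $m$ times its output state, but we do not require any normalization. A decoder is a measurement $\Lambda_1,\ldots,\Lambda_M\geq0$ with $\sum_m\Lambda_m=I$, and its error probability is $\sum_m\Tr A_m(I-\Lambda_m)$. The minimum over all decoders is denoted by $p_e^\star$.

Choose an orthonormal eigenbasis for the support of each $A_m$. Merge these bases into one list $u_1,u_2,\ldots$ with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots>0$, breaking ties arbitrarily, and let $m(i)$ be the message to which $u_i$ belongs. The \emph{sequential MAP decoder} applies the binary projective measurements $\{u_iu_i^\dagger,\,I-u_iu_i^\dagger\}$ for $i=1,2,\ldots$, and outputs $m(i)$ as soon as the outcome $u_iu_i^\dagger$ occurs. If this never happens, the output is arbitrary. Let $p_e^{\mathrm{seq}}$ be its error probability. When the $A_m$ commute and a common eigenbasis is used, this is the usual MAP rule.

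Define
\begin{align}
    \Pi_m(w)\triangleq\{A_m>w\},\qquad S(w)\triangleq\sum_m\Pi_m(w),\qquad J(S)\triangleq\Tr\big[S-\log_2(I+S)\big].
\end{align}

\begin{theorem}\label{th-map}
    For all $A_1,\ldots,A_M\geq0$,
    \begin{align}
        \int_0^\infty J(S(w))\,dw\;\le\; p_e^\star\;\le\; p_e^{\mathrm{seq}}\;\le\;\kappa\int_0^\infty J(S(w))\,dw.
    \end{align}
\end{theorem}

\begin{proof}
    Since $\Pi_m(w)$ is a projector and the logarithm is operator monotone,
    \begin{align}
        \Pi_m(w)=\log_2(I+\Pi_m(w))\le\log_2(I+S(w)).
    \end{align}
    By \eqref{eq-layer} with $\alpha=1$, every decoder therefore satisfies
    \begin{align}
        \sum_m\Tr A_m\Lambda_m\le\int_0^\infty\Tr\log_2(I+S(w))\,dw.
    \end{align}
    Subtracting this from $\sum_m\Tr A_m=\int_0^\infty\Tr S(w)\,dw$ gives the first inequality.

    For the last inequality, let
    \begin{align}
        C_i\triangleq(I-u_1u_1^\dagger)\cdots(I-u_{i-1}u_{i-1}^\dagger),\qquad g_i\triangleq C_iu_i,
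    \end{align}
    with $C_1=I$. On a pure state $u$, the decoder stops at step $i$ with probability $|g_i^\dagger u|^2$. Hence $\Lambda_{m(i)}\geq g_ig_i^\dagger$. Using $1-|z|^2\le2(1-\rea z)$, we get
    \begin{align}
        p_e^{\mathrm{seq}}\le\sum_i\lambda_i\big(1-|g_i^\dagger u_i|^2\big)
        \le2\int_0^\infty\sum_{i:\lambda_i>w}\big(1-\rea g_i^\dagger u_i\big)\,dw. \label{eq-levels}
    \end{align}
    Fix $w<\lambda_1$. Because the list is ordered, the inner sum runs over an initial segment $i=1,\ldots,d$. Let $\Phi$ and $\Gamma$ be the matrices with columns $u_1,\ldots,u_d$ and $g_1,\ldots,g_d$, and let $G=\Phi^\dagger\Phi$. Then $S(w)=\Phi\Phi^\dagger$ has trace $d$, and $\det(I+S(w))=\det(I+G)$. Setting $\Omega=(I+G)/2>0$, we have
    \begin{align}
        -\log\det\Omega=(\log2)\,J(S(w)). \label{eq-det}
    \end{align}

    Let $T$ be the upper triangular part of $G$, including its unit diagonal, so that $T+T^\dagger=I+G$ and $\det T=1$. The relations $C_j-C_{j+1}=g_ju_j^\dagger$ telescope to $I=C_i+\sum_{j<i}g_ju_j^\dagger$. Applying this to $u_i$ gives
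    \begin{align}
        u_i=g_i+\sum_{j<i}g_j\,(u_j^\dagger u_i),
    \end{align}
    that is, $\Phi=\Gamma T$. This identity is familiar from the Kaczmarz algorithm \cite{km}. It follows that
    \begin{align}
        \Gamma^\dagger\Phi=(T^\dagger)^{-1}G=(T^\dagger)^{-1}T+I-(T^\dagger)^{-1}.
    \end{align}
    The matrix $(T^\dagger)^{-1}$ is triangular with unit diagonal, so the last two terms have the same trace, and
    \begin{align}
        \sum_{i=1}^d g_i^\dagger u_i=\Tr\,(T^\dagger)^{-1}T.
    \end{align}

    The Hermitian part of $T$ is $\Omega$. We may thus write $T=\Omega^{1/2}(I+\mathrm iZ)\Omega^{1/2}$ for a Hermitian matrix $Z$, with eigenvalues $z_1,\ldots,z_d$. Then $(T^\dagger)^{-1}T$ is similar to $(I-\mathrm iZ)^{-1}(I+\mathrm iZ)$, which yields
    \begin{align}
        \sum_{i=1}^d\big(1-\rea g_i^\dagger u_i\big)
        =\sum_{j=1}^d\Big(1-\frac{1-z_j^2}{1+z_j^2}\Big)
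        =\sum_{j=1}^d\frac{2z_j^2}{1+z_j^2}
        \le2\sum_{j=1}^d\log(1+z_j^2). \label{eq-cayley}
    \end{align}
    The last sum is determined by the determinant of $T$, as in the Ostrowski--Taussky inequality:
    \begin{align}
        1=|\det T|^2=(\det\Omega)^2\prod_{j=1}^d(1+z_j^2).
    \end{align}
    By \eqref{eq-det}, the right-hand side of \eqref{eq-cayley} equals $4(\log2)J(S(w))$. Inserting this in \eqref{eq-levels} completes the proof.
\end{proof}

\section{Channel Coding}

Suppose now that the codewords are drawn independently, so that $A_1,\ldots,A_M$ are independent random operators, each taking finitely many values. Their distributions may differ. A bar denotes the average over the codebook, so that $\bar\Pi_m(w)=\Ex[\Pi_m(w)]$ and $\bar S(w)=\sum_m\bar\Pi_m(w)$. Define
\begin{align}
    \mathrm{rcu}\triangleq\sum_m\int_0^\infty\Tr\Big[\bar\Pi_m(w)\,h\big(\bar S(w)-\bar\Pi_m(w)\big)\Big]dw. \label{eq-rcu}
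\end{align}
For $M$ equiprobable messages and codewords distributed as $\bs X$, this reads
\begin{align}
    \mathrm{rcu}=\int_0^\infty\Tr\Big[F(w)\,h\big((M-1)F(w)\big)\Big]dw,\qquad F(w)=\Ex\big[\{W_{\bs X}>w\}\big].
\end{align}
In comparison with the classical RCU bound \cite{ppv}, the operator $F(w)$ takes the place of the pairwise error probability, and $h(s)$ that of $\min\{1,s\}$.

\begin{theorem}\label{th-rcu}
    If $A_1,\ldots,A_M$ are independent, then
    \begin{align}
        \kappa^{-1}\,\mathrm{rcu}\;\le\;\bar p_e^{\,\star}\;\le\;\bar p_e^{\,\mathrm{seq}}\;\le\;\kappa\,\mathrm{rcu}.
    \end{align}
\end{theorem}

\begin{proof}
    We fix $w$ and omit it from the notation. For $S'\geq0$ and a projector $\Pi$,
    \begin{align}
        \det(I+S'+\Pi)=\det(I+S')\det\big(I+\Pi-\Pi h(S')\Pi\big).
    \end{align}
    Let $\delta_j\in[0,1]$ be the eigenvalues of $\Pi h(S')\Pi$ on the range of $\Pi$. Then $J(S'+\Pi)-J(S')=-\sum_j\log_2(1-\delta_j/2)$. On $[0,1]$, the convex function $-\log_2(1-\delta/2)$ lies between its tangent $\delta/(2\log2)$ and its chord $\delta$. Thus,
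    \begin{align}
        \frac{\Tr\Pi h(S')}{2\log2}\le J(S'+\Pi)-J(S')\le\Tr\Pi h(S'). \label{eq-incr}
    \end{align}

    We build up $S$ in a random order. Let $\theta_1,\ldots,\theta_M$ be uniform on $[0,1]$, independent of each other and of the codebook, and put
    \begin{align}
        S_m\triangleq\sum_{m'\neq m}\mathds 1\{\theta_{m'}<\theta_m\}\,\Pi_{m'},\qquad B_m\triangleq\bar S-\bar\Pi_m.
    \end{align}
    Since $J(0)=0$ and $S_m$ is independent of $\Pi_m$, summing \eqref{eq-incr} gives
    \begin{align}
        \frac1{2\log2}\sum_m\Tr\bar\Pi_m\Ex[h(S_m)]\le\Ex[J(S)]\le\sum_m\Tr\bar\Pi_m\Ex[h(S_m)]. \label{eq-chain}
    \end{align}
    In view of Theorem~\ref{th-map}, it suffices to prove that
    \begin{align}
        \tfrac14h(B_m)\le\Ex[h(S_m)]\le h(B_m). \label{eq-twosided}
    \end{align}

    The upper bound holds because $h$ is operator concave and monotone, and $\Ex[S_m]\le B_m$. For the lower bound, expanding $Y^\dagger Y\geq0$ with $Y=h(S_m)^{1/2}-(S_m+S_m^2)^{1/2}L$ shows that, for every Hermitian $L$,
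    \begin{align}
        h(S_m)\geq S_mL+LS_m-L(S_m+S_m^2)L. \label{eq-var}
    \end{align}
    Given $\theta_m=\theta$, the operator $S_m$ is a sum of independent projectors with total mean $\theta B_m$. Consequently,
    \begin{align}
        \Ex[S_m+S_m^2\,|\,\theta]\le2\theta B_m+\theta^2B_m^2\le\theta B_m(2I+B_m).
    \end{align}
    With $L=(2I+B_m)^{-1}$, \eqref{eq-var} then gives
    \begin{align}
        \Ex[h(S_m)\,|\,\theta]\geq\theta B_m(2I+B_m)^{-1}\geq\frac\theta2\,h(B_m).
    \end{align}
    Averaging over $\theta$ proves \eqref{eq-twosided}.
\end{proof}

\section{Joint Source Channel Coding}

A source sequence $\bs v\in\mcl V^k$ has probability $P^k(\bs v)=\prod_\ell P_V(v_\ell)$ and is mapped to a codeword $\bs x(\bs v)\in\mcl X^n$, so that $A_{\bs v}=P^k(\bs v)W_{\bs x(\bs v)}$. Following \cite{tauste,moeini}, we split $\mcl V^k$ into classes $\mcl A^{(1)},\ldots,\mcl A^{(N)}$ and attach an input distribution $Q_i$ to the $i$-th class. All codewords are independent. Those of class $i$ have distribution $Q_i^n$ in the i.i.d.\ ensemble, and are uniform on $\mcl T^n(Q_i)$ in the constant-composition ensemble. Let
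\begin{align}
    E_{\mathrm s}^{(i)}(\rho)&\triangleq\log\Big(\sum_{\bs v\in\mcl A^{(i)}}P^k(\bs v)^{\frac1{1+\rho}}\Big)^{1+\rho},\\
    E_0^{\mathrm{cc}}(Q,\rho)&\triangleq\sup_{r(\cdot)}\,-\log\Tr\Big(\sum_xQ(x)e^{r(x)-\phi_r}W_x^{\frac1{1+\rho}}\Big)^{1+\rho},
\end{align}
where $\phi_r=\sum_xQ(x)r(x)$. For commuting $W_x$, the constant-composition bound below has the same exponent as \cite[Theorem~2]{moeini}.

\begin{theorem}\label{th-class}
    For every partition and all $\rho_1,\ldots,\rho_N\in[0,1]$, the i.i.d.\ ensemble satisfies
    \begin{align}
        \bar p_e^{\,\mathrm{seq}}\le\kappa N\sum_{i=1}^N\exp\Big(-nE_0(Q_i,\rho_i)+E_{\mathrm s}^{(i)}(\rho_i)\Big). \label{eq-class}
    \end{align}
    For the constant-composition ensemble, the same holds with $E_0^{\mathrm{cc}}$ in place of $E_0$ and an extra factor $(n+1)^{2|\mcl X|}$.
\end{theorem}

\begin{proof}
    Let $f(s)=sh(s)=s-1+(1+s)^{-1}$. By the operator monotonicity of $h$, \eqref{eq-rcu} is at most $\int_0^\infty\Tr f(\bar S(w))\,dw$. Write $\bar S(w)=\sum_iF_i(w)$, where $F_i(w)=\sum_{\bs v\in\mcl A^{(i)}}\bar\Pi_{\bs v}(w)$. The function $f$ is convex, and it satisfies $f(Ns)\le N^2f(s)$ and $f(s)\le s^{1+\rho}$ for every $\rho\in[0,1]$. Hence,
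    \begin{align}
        \Tr f(\bar S(w))\le\frac1N\sum_i\Tr f(NF_i(w))\le N\sum_i\Tr F_i(w)^{1+\rho_i}. \label{eq-split}
    \end{align}
    This step removes all interaction between the classes, as the MMI metric does in \cite{moeini}.

    Next, consider any finite family of random operators $A_{\bs v}\geq0$, and let $F(w)=\sum_{\bs v}\Ex[\{A_{\bs v}>w\}]$. We claim that, for $\rho\in[0,1]$ and $\alpha=1/(1+\rho)$,
    \begin{align}
        \int_0^\infty\Tr F(w)^{1+\rho}\,dw\le\Tr\Big(\sum_{\bs v}\Ex[A_{\bs v}^\alpha]\Big)^{1+\rho}. \label{eq-hardy}
    \end{align}
    For $\rho=0$ this is an equality by \eqref{eq-layer}. For $\rho>0$, let $B(w)=\int_0^w\alpha z^{\alpha-1}F(z)\,dz$, so that $B(\infty)=\sum_{\bs v}\Ex[A_{\bs v}^\alpha]$. Since $F$ is piecewise constant and nonincreasing, we have $B(w)\geq w^\alpha F(w)$, and thus $B(w)^\rho\geq w^{\alpha\rho}F(w)^\rho$. Away from the finitely many jumps of $F$,
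    \begin{align}
        \frac{d}{dw}\Tr B(w)^{1+\rho}=w^{\alpha-1}\Tr B(w)^\rho F(w)\geq\Tr F(w)^{1+\rho},
    \end{align}
    because $\alpha-1+\alpha\rho=0$. Integration gives \eqref{eq-hardy}.

    Let $\bs X_i$ be a codeword of class $i$, and let $\alpha_i=1/(1+\rho_i)$. Theorem~\ref{th-rcu}, \eqref{eq-split} and \eqref{eq-hardy} give
    \begin{align}
        \bar p_e^{\,\mathrm{seq}}\le\kappa N\sum_ie^{E_{\mathrm s}^{(i)}(\rho_i)}\,\Tr\big(\Ex[W_{\bs X_i}^{\alpha_i}]\big)^{1+\rho_i}. \label{eq-oneshot}
    \end{align}
    In the i.i.d.\ ensemble, $\Ex[W_{\bs X_i}^{\alpha_i}]=(\sum_xQ_i(x)W_x^{\alpha_i})^{\otimes n}$, which proves \eqref{eq-class}. In the constant-composition ensemble, $\sum_\ell(r(x_\ell)-\phi_r)$ vanishes on $\mcl T^n(Q_i)$ for every $r$. The probability of each $\bs x$ is therefore at most $(n+1)^{|\mcl X|}\prod_\ell Q_i(x_\ell)e^{r(x_\ell)-\phi_r}$, and
    \begin{align}
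        \Ex[W_{\bs X_i}^{\alpha_i}]\le(n+1)^{|\mcl X|}\Big(\sum_xQ_i(x)e^{r(x)-\phi_r}W_x^{\alpha_i}\Big)^{\otimes n}.
    \end{align}
    We substitute this in \eqref{eq-oneshot}, use the monotonicity of the trace function, and optimize $r$ for each class.
\end{proof}

We now turn to the reliability function. The critical rate is
\begin{align}
    R_{\mathrm{cr}}\triangleq\inf\{R>0:E_{\mathrm r}(R)=E_{\mathrm{sp}}(R)\}.
\end{align}
The two exponents agree at every $R>R_{\mathrm{cr}}$. Indeed, $E_{\mathrm r}$ is nonincreasing and $1$-Lipschitz, so if they agree at $R_0<R$, then for every $\rho\geq1$,
\begin{align}
    E_0(Q,\rho)-\rho R\le E_{\mathrm r}(R_0)-(R-R_0)\le E_{\mathrm r}(R).
\end{align}
Moreover, $R_{\mathrm{cr}}$ is at most the cutoff rate $\max_QE_0(Q,1)$. This is because $E_0(Q,\rho)/\rho$ is the Petz--R\'enyi information of order $1/(1+\rho)$, which is nonincreasing in $\rho$.

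\begin{theorem}\label{th-jscc}
    Let $W$ be a CQ channel, let $k/n\to t\in(0,\infty)$, and let $E_{\mathrm{Cs}}$ be given by \eqref{eq-cs}.
    \begin{enumerate}
        \item There is a sequence of encoders and decoders, depending on $W$ but not on $P_V$, such that for every $P_V$,
        \begin{align}
            \liminf_{n\to\infty}-\frac1n\log p_e\geq E_{\mathrm{Cs}}.
        \end{align}
        \item If the minimum in \eqref{eq-cs} is attained at some $P^\star$ with $tH(P^\star)>R_{\mathrm{cr}}$, then $E_{\mathrm J}$ exists and equals $E_{\mathrm{Cs}}$. In particular, this holds whenever $tH(P_V)>R_{\mathrm{cr}}$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Take the classes to be the $N\le(k+1)^{|\mcl V|}$ source type classes. For each type $P$, let $R_P=\frac knH(P)$, and let $(Q_P,\rho_P)$ attain $E_{\mathrm r}(R_P)$. The proof of Theorem~\ref{th-class} uses only the non-negativity of $P^k$. We may therefore apply it, with the i.i.d.\ ensemble, to the weights
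    \begin{align}
        q(\bs v)=\frac{e^{nE_{\mathrm r}(R_P)}}{|\mcl T^k(P)|},\qquad\bs v\in\mcl T^k(P),
    \end{align}
    which do not involve $P_V$. The term of type $P$ in \eqref{eq-class} becomes
    \begin{align}
        e^{-nE_0(Q_P,\rho_P)}\,e^{nE_{\mathrm r}(R_P)}\,|\mcl T^k(P)|^{\rho_P}\le1.
    \end{align}
    Hence there is a codebook for which the sequential MAP decoder with weights $q$ satisfies
    \begin{align}
        \sum_Pe^{nE_{\mathrm r}(R_P)}\varepsilon_P\le\kappa N^2,
    \end{align}
    where $\varepsilon_P$ is the conditional error probability averaged uniformly over $\mcl T^k(P)$. For any source $P_V$, this code has
    \begin{align}
        p_e=\sum_PP^k(\mcl T^k(P))\,\varepsilon_P\le\kappa N^2\max_P\exp\big(-kD(P\|P_V)-nE_{\mathrm r}(R_P)\big).
    \end{align}
    The first part follows, since $k/n\to t$ and $E_{\mathrm r}$ is Lipschitz.

    For the converse we use Csisz\'ar's restriction to a single type \cite{csiszar}, together with the sphere-packing bound of \cite{dalai}. The latter states that, for $0<R'<R$, every sequence of codes for $W$ with at least $e^{nR}$ equiprobable messages has $\limsup-\frac1n\log p_e\le E_{\mathrm{sp}}(R')$. It holds for the average as well as the maximal error probability, as one sees by discarding half of the messages.

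    Choose types $P_k\to P^\star$ with supports contained in that of $P^\star$, and rates $R_{\mathrm{cr}}<R'<R<tH(P^\star)$. Every source-channel code satisfies $p_e\geq P^k(\mcl T^k(P_k))\,\varepsilon_{P_k}$. For large $n$, its restriction to $\mcl T^k(P_k)$ is a channel code with at least $e^{nR}$ equiprobable messages. Reassigning the decisions that fall outside this class does not increase $\varepsilon_{P_k}$. Therefore,
    \begin{align}
        \limsup_{n\to\infty}-\frac1n\log p_e^\star(k,n)\le tD(P^\star\|P_V)+E_{\mathrm{sp}}(R').
    \end{align}
    Here $E_{\mathrm{sp}}(R')=E_{\mathrm r}(R')$, and letting $R'\to tH(P^\star)$ gives $E_{\mathrm{Cs}}$.

    Finally, if a minimizer in \eqref{eq-cs} has entropy below $H(P_V)$, then $P_V$ is also a minimizer, because $E_{\mathrm r}$ is nonincreasing. Some minimizer thus has $H(P^\star)\geq H(P_V)$, which proves the last claim.
\end{proof}

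The generalized MMI decoder needs neither the source nor the channel. By Theorem~\ref{th-jscc}, the first of these two properties can be kept for CQ channels at no cost in exponent, although the second cannot \cite{watanabe}. When the minimizing rate is below $R_{\mathrm{cr}}$, the theorem gives only achievability, as does its classical counterpart.

\section{Multiple Access Coding}

Consider $K$ senders and a CQ channel $W_{x_1\cdots x_K}$. The message tuple $v=(v_1,\ldots,v_K)$ has an arbitrary distribution $P$ on a product of finite sets, and sender $j$ observes only $v_j$. All codewords are independent, and those of sender $j$ have distribution $Q_j^n$. The receiver applies the sequential MAP decoder to the operators $A_v=P(v)W_{\bs x_1(v_1)\cdots\bs x_K(v_K)}$. These are no longer independent, so we return to Theorem~\ref{th-map}.

For a nonempty set $\mcl U\subseteq\{1,\ldots,K\}$, let $Q_{\mcl U}=\prod_{j\in\mcl U}Q_j$, and define
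\begin{align}
    E_{0,\mcl U}(\rho)&\triangleq-\log\sum_{x_{\mcl U^c}}Q_{\mcl U^c}(x_{\mcl U^c})\Tr\Big(\sum_{x_{\mcl U}}Q_{\mcl U}(x_{\mcl U})W_{x_1\cdots x_K}^{\frac1{1+\rho}}\Big)^{1+\rho},\\
    E_{\mathrm s,\mcl U}(\rho)&\triangleq\log\sum_{v_{\mcl U^c}}\Big(\sum_{v_{\mcl U}}P(v)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{align}
For independent equiprobable messages of rates $R_j$, we have $E_{\mathrm s,\mcl U}(\rho)=n\rho\sum_{j\in\mcl U}R_j$, and the next bound is the CQ form of Gallager's multiple-access exponent \cite{gallager}. The capacity region is due to Winter \cite{winter}. Simultaneous decoders were given in \cite{fawzi} for two senders and in \cite{sen} for any number, and exponents of universal codes are studied in \cite{hc}. We are not aware of an earlier proof of the exponent below.

\begin{theorem}\label{th-mac}
    For any choice of $\rho_{\mcl U}\in[0,1]$,
    \begin{align}
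        \bar p_e^{\,\mathrm{seq}}\le2^{5K+2}\sum_{\mcl U\neq\emptyset}\exp\Big(-nE_{0,\mcl U}(\rho_{\mcl U})+E_{\mathrm s,\mcl U}(\rho_{\mcl U})\Big).
    \end{align}
\end{theorem}

\begin{proof}
    Fix $w$, and let $\Phi_v$ be an isometry onto the range of $\Pi_v(w)$. The Gram matrix $G$ in \eqref{eq-det} has blocks $\Phi_v^\dagger\Phi_{v'}$, and its diagonal blocks are identities. Thus $\Delta\triangleq G-I$ is traceless, and $\Delta\geq-I$.

    Let $\psi(s)=s^2$ for $|s|\le1$, and $\psi(s)=2|s|-1$ otherwise. This function is convex, and satisfies $\psi(cs)\le c^2\psi(s)$ for $c\geq1$ and $\psi(s)\le2|s|^{1+\rho}$ for $\rho\in[0,1]$. Moreover, for $s\geq-1$,
    \begin{align}
        \frac s2-\log\Big(1+\frac s2\Big)\le\frac{s^2}{2(2+s)}\le\frac{\psi(s)}2.
    \end{align}
    Write $\Delta=\sum_{\mcl U\neq\emptyset}\Delta_{\mcl U}$, where $\Delta_{\mcl U}$ keeps the blocks for which $v$ and $v'$ differ exactly in the coordinates in $\mcl U$. By \eqref{eq-det}, and by convexity as in \eqref{eq-split},
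    \begin{align}
        \kappa J(S(w))=8\Tr\Big[\frac\Delta2-\log\Big(I+\frac\Delta2\Big)\Big]
        \le4\Tr\psi(\Delta)\le2^{K+2}\sum_{\mcl U\neq\emptyset}\Tr\psi(\Delta_{\mcl U}). \label{eq-types}
    \end{align}

    Fix $\mcl U$, and let $\rho=\rho_{\mcl U}$. The matrix $\Delta_{\mcl U}$ is a direct sum over $v_{\mcl U^c}$, so we fix $v_{\mcl U^c}$ and call the corresponding summand $\Delta'$. We use the standard decoupling device of a random bipartition \cite{decoupling}. Label every message of every sender in $\mcl U$ with an independent fair bit, independently of the codebook. For $b\in\{0,1\}$, let $\mcl L_b$ be the set of tuples with the given $v_{\mcl U^c}$ whose components in $\mcl U$ all have label $b$. Let $\Psi_b$ be the concatenation of the $\Phi_v$ with $v\in\mcl L_b$, and let $S_b=\Psi_b\Psi_b^\dagger=\sum_{v\in\mcl L_b}\Pi_v(w)$.

    Let $C$ be the Hermitian matrix, of the same size as $\Delta'$, that keeps only the blocks of $G$ joining $\mcl L_0$ and $\mcl L_1$. A block is kept with probability $2\cdot4^{-|\mcl U|}$ if $v$ and $v'$ differ in every coordinate in $\mcl U$, and is never kept otherwise. Hence $\Delta'=\frac124^{|\mcl U|}\Ex_{\mathrm{lab}}[C]$, where the average is over the labels. The nonzero eigenvalues of $C$ are the nonzero singular values of $\Psi_0^\dagger\Psi_1$, taken with both signs. Jensen's inequality and the properties of $\psi$ give
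    \begin{align}
        \Tr\psi(\Delta')\le\frac{16^{|\mcl U|}}4\,\Ex_{\mathrm{lab}}\big[\Tr\psi(C)\big]
        \le16^{K}\,\Ex_{\mathrm{lab}}\Big[\Tr\big(S_0^{1/2}S_1S_0^{1/2}\big)^{\frac{1+\rho}2}\Big]. \label{eq-decouple}
    \end{align}
    The last trace is symmetric in $S_0$ and $S_1$. Since $(1+\rho)/2\le1$, it is also concave and nondecreasing in each of them separately.

    Now condition on the labels and on the codewords $\bs X_{\mcl U^c}$ assigned to $v_{\mcl U^c}$. The operators $S_0$ and $S_1$ depend on disjoint sets of the remaining codewords, and are therefore independent. Both have mean at most
    \begin{align}
        F(w)\triangleq\sum_{v_{\mcl U}}\Ex\big[\Pi_v(w)\,\big|\,\bs X_{\mcl U^c}\big].
    \end{align}
    Applying Jensen's inequality to $S_1$ and then to $S_0$ bounds the conditional mean of the last trace in \eqref{eq-decouple} by $\Tr F(w)^{1+\rho}$. We integrate over $w$ and use \eqref{eq-hardy} under the conditional distribution, to obtain
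    \begin{align}
        \int_0^\infty\Ex\big[\Tr\psi(\Delta')\big]\,dw
        &\le16^K\,\Ex\Big[\Tr\Big(\sum_{v_{\mcl U}}\Ex\big[A_v^{\frac1{1+\rho}}\,\big|\,\bs X_{\mcl U^c}\big]\Big)^{1+\rho}\Big]\\
        &=16^K\Big(\sum_{v_{\mcl U}}P(v)^{\frac1{1+\rho}}\Big)^{1+\rho}e^{-nE_{0,\mcl U}(\rho)}.
    \end{align}
    The equality holds because the codeword symbols are independent across channel uses. Summing over $v_{\mcl U^c}$ and $\mcl U$, and combining with \eqref{eq-types} and Theorem~\ref{th-map}, proves the theorem.
\end{proof}

\end{document}
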